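# Decentralized Linear Self-Supervised Learning Has a Safe Width If and Only If the Clients' Data Commute

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed self-supervised learning (D-SSL), a client's loss determines its encoder only up to a rotation of the embedding space. Neighbors must therefore agree on a rotation, and this can create spurious local minima. We ask whether a sufficiently wide embedding removes them on all networks at once. We answer this question for the linear contrastive and masked objectives of Chen et al. (2026a), in which each client's data enter through a symmetric matrix. For a finite set of matrices with a common $r$-dimensional signal subspace, such a width exists if and only if they commute on that subspace. If they also order their eigenvalues in the same way, the threshold is exactly $r+2$, however much the eigenvalues differ. For commuting data with heterogeneity ratio $\kappa$, width $\kappa r+2$ suffices, and this is optimal up to a factor tending to two. Any two non-commuting matrices, however close, produce spurious minima at every width above $r$, even on graphs containing almost all possible edges. On the complete graph, which models federated learning, width $r+1$ always suffices.

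## 1 Introduction

D-SSL trains an encoder on unlabeled data held by many clients. In federated learning (FL) a server averages the local models, while in decentralized learning (DecL) clients average with their neighbors. Chen et al. (2026a) compare these frameworks on non-IID data, using linear models of Contrastive Learning (CL) and Masked Image Modeling (MIM). They conclude that MIM is more robust than CL and that robustness grows with average connectivity. Their analysis concerns the global minimizer of an objective with one shared encoder.

During decentralized training, however, each client has its own encoder $W_i\in\mathbb R^{c\times d}$, and its loss sees only $W_i^\top W_i$. Every client can fit its data while the rotations disagree across the network, and the final average can then cancel. For the related problem of synchronizing orthonormal frames, two spare dimensions remove all such obstructions (McRae & Boumal, 2024). This suggests a question about the width $c$:

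<p align="center"><b><i>Which kinds of data heterogeneity can be absorbed by a wider embedding, whatever the network?</i></b></p>

We find that the size of the heterogeneity does not decide whether width can succeed. Arbitrarily large differences in eigenvalues can be absorbed, whereas an arbitrarily small failure to commute cannot. Our contributions are as follows.

1. We prove that a width that is safe on every network exists exactly when the clients' signal matrices commute.
2. In the commuting case, we find the exact threshold $r+2$ when clients rank features alike. In general we find the worst-case order $\kappa r$, with traps at which the averaged encoder nearly vanishes.
3. In the non-commuting case, we construct traps at every width above $r$. We also construct a network on which training from any shared initialization misses the optimum at all large widths.
4. We separate FL from almost fully connected DecL, and show that masking can either create or destroy a safe width.

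## 2 Related Work

**Distributed SSL.** Wang et al. (2022) and Chen et al. (2026a; 2026b) study the representations at global minimizers of linear objectives. We take the local objectives from Chen et al. (2026a), but use none of their theorems.

**Decentralized nonconvex optimization.** Decentralized gradient descent is gradient descent on a consensus-penalized objective (Yuan et al., 2016). Daneshmand et al. (2020) give second-order guarantees for step sizes that are small relative to the network. Zhu et al. (2019) prove a benign landscape for an asymmetric factorization with private factors, where all critical points are in exact consensus. In our setting the clients generally have no common minimizer, and even the optimum is out of consensus.

**Synchronization landscapes.** The closest result is that of McRae & Boumal (2024), improving on Markdahl et al. (2020). They show that $\sum_{ij}a_{ij}\|U_i-U_j\|_F^2$, over $c\times r$ orthonormal frames, has no spurious second-order critical points on any connected graph when $c\ge r+2$. This is the weak-coupling limit of our problem with identical, isotropic data. Their noisy guarantees depend on the spectral gap of the graph, and those of Ling (2026) on the condition number of a dual certificate. Our guarantees allow anisotropic, heterogeneous data and any coupling strength, with no dependence on the graph. Our test direction is a weighted rank-one version of McRae and Boumal's. Traps on cycles are due to Markdahl (2021), and symmetric configurations of signed frames appear in Ling (2026, Example 2.10). Waldspurger & Waters (2020) obtain spurious points at large widths by choosing a cost matrix freely. Here only positive averaging weights and two prescribed data matrices are available.

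**Gaussian optimal transport.** Transport around a loop of covariance matrices can have nontrivial holonomy (Uhlmann, 1986; Abdelgalil & Georgiou, 2024). This known effect is the starting point of our negative result. Dandapanthula et al. (2025) prove optimality of second-order points for a factorized Gaussian barycenter problem, and our complete-graph statement is a penalized analogue. We know of no earlier work characterizing the data for which a graph-independent width exists.

## 3 Problem Setup

### 3.1 Local Objectives

Given two views $y,y'$ of an input $x$, the local loss of Chen et al. (2026a) is
$$
\mathcal L(W)=-\mathbb E\langle Wy,Wy'\rangle+\tfrac12\|W^\top W\|_F^2=\tfrac12\|W^\top W-X\|_F^2+\text{const},
$$
where $X=\frac12\mathbb E[yy'^\top+y'y^\top]$. We call $X$ the client's *type*. Let $\Sigma=\mathbb E[xx^\top]$.

**CL formulation.** The views add independent centered noise to $x$, so $X=\Sigma$.

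**MIM formulation.** The views are $x\odot m$ and $x\odot(1-m)$, with coordinates masked independently with probability $p\in(0,1)$. Since $m_k(1-m_k)=0$, we have $X=p(1-p)(\Sigma-\operatorname{Diag}\Sigma)$. Chen et al. (2026a) use a diagonal matrix at this step; we use the exact expectation, whose diagonal is zero.

### 3.2 Distributed Training

Fix a finite set $\mathcal X$ of types. A *network* is a finite connected graph with edge set $\mathcal E$, weights $a_{ij}>0$, and a type $X_i\in\mathcal X$ at each of its $N$ clients. Types may repeat. Its objective is
$$
F(\mathbf W)=\frac12\sum_{i=1}^N\|W_i^\top W_i-X_i\|_F^2+\sum_{\{i,j\}\in\mathcal E}a_{ij}\|W_i-W_j\|_F^2. \tag{1}
$$
The full-gradient D-PSGD update (Lian et al., 2017) with a symmetric mixing matrix $(m_{ij})$ is
$$
W_i\leftarrow\sum_jm_{ij}W_j-\eta\nabla\mathcal L_i(W_i). \tag{2}
$$
This is gradient descent on $F$ with $a_{ij}=m_{ij}/(2\eta)$. Every network arises in this way for all small enough $\eta$. The output is the average $\bar W=\frac1N\sum_iW_i$. Following Chen et al. (2026a), we model FL by the complete graph with equal weights.

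**Definition 3.1** (Safe width). A width $c$ is *safe* for $\mathcal X$ if, on every network, every second-order critical point of $F$ is a global minimizer. Let $c^*(\mathcal X)$ be the least $c_0$ such that all $c\ge c_0$ are safe, or $\infty$ if there is none.

**Definition 3.2** (Trap). A *trap* of a continuous function $f$ is a nonempty compact set $K$ on which $f$ has a constant value $v>\inf f$, such that $f>v$ at all other points of some neighborhood of $K$.

A trap of $F$ consists of spurious local minima, and it has arbitrarily small neighborhoods that gradient flow never leaves.

**Assumption 3.3** (Common signal subspace). There is a subspace of dimension $r\ge1$, invariant under every type, such that every type is positive definite on it and negative semidefinite on its orthogonal complement.

We call the restriction of a type to this subspace its *signal part*. The assumption holds for CL whenever the nonzero matrices $\Sigma$ have a common range. The *heterogeneity ratio* is the least $\kappa\ge1$ such that $X\preceq\kappa X'$ for all signal parts $X,X'$.

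## 4 Theoretical Insights

All proofs are in Appendix A.

### 4.1 Clients That Rank Features Alike Need Two Spare Dimensions

Call $\mathcal X$ *co-ranked* if there is one orthonormal basis in which every type is diagonal with nonincreasing diagonal entries. Assumption 3.3 is not needed for the first result.

**Theorem 4.1** (Co-ranked data). *Let $\mathcal X$ be co-ranked, and let $r\ge1$ be the largest number of positive eigenvalues of a type. Then $c^*(\mathcal X)=r+2$.*

The proof aligns one feature at a time. A maximum principle shows that the leading feature is large enough to pull the others along when it rotates. Once it is aligned, we remove it together with one embedding dimension.

### 4.2 Disagreement in Ranking Costs Width Linear in the Heterogeneity

**Theorem 4.2** (Commuting data).

1. *Under Assumption 3.3, if the signal parts commute and have heterogeneity ratio $\kappa$, then*
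$$r+2\le c^*(\mathcal X)\le\lceil\kappa r\rceil+2.$$
2. *Let $d=r\ge3$ and $\kappa>1$. The types $\kappa I-(\kappa-1)e_ke_k^\top$, $k\in[r]$, have heterogeneity ratio $\kappa$ and satisfy*
$$c^*(\mathcal X)\ge\tfrac12(\kappa+1)(r-1).$$
*More precisely, let $r<c<\frac12(\kappa+1)(r-1)$ and $\varepsilon>0$. Some network has a trap on which $\|W_i^\top W_i-X_i\|_F\le\varepsilon$ for every $i$ and $\|\bar W\|_F\le\varepsilon$. At its global minimizers, all singular values of $\bar W$ are at least $1$.*

In these traps every client fits its data, yet averaging erases the model. The ratio of the two bounds tends to two as $\kappa,r\to\infty$.

### 4.3 No Width Is Enough for Non-Commuting Data

**Theorem 4.3** (Non-commuting data). *Under Assumption 3.3, suppose the signal parts of $X,X'\in\mathcal X$ do not commute. Then, using only these two types:*

1. *For every $c>r$, some network has a trap at width $c$.*
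2. *There are a single network and $\gamma>0$ with the following property. For every $c\ge r(d^2+1)$, every run of (2) with $W_1=\dots=W_N$ at time zero satisfies $F\ge\min F+\gamma$ at all times.*

**Corollary 4.4** (Dichotomy). *Under Assumption 3.3, $c^*(\mathcal X)<\infty$ if and only if the signal parts commute.*

The theorem applies, for example, to $I+\varepsilon A$ and $I+\varepsilon A'$ for any non-commuting symmetric $A,A'$ and all small $\varepsilon>0$.

The mechanism is as follows. Passing an encoder along clients of types $X$, $X'$, $\frac12(X+X')$, $X$ returns it rotated. Such paths let positive averaging weights imitate negative ones. With both signs available, we can impose a hard bound on the distance between two encoders. A network of these bounds encodes a map from a Stiefel manifold to itself, whose degree cannot change during a continuous deformation. This invariant is available at every width above $r$.

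### 4.4 Full Connectivity Differs from High Average Connectivity

Let $|\bar A|$ be the average number of clients in a closed neighborhood, as in Chen et al. (2026a).

**Theorem 4.5** (FL versus DecL).

1. *Under Assumption 3.3, on a complete graph with equal weights, every second-order critical point is a global minimizer when $c\ge r+1$.*
2. *If some network with types in $\mathcal X$ has a trap at width $c$, then for every $\varepsilon>0$ so does one with all edge weights equal to $1$ and $|\bar A|\ge(1-\varepsilon)N$.*

Thus FL has a width guarantee for non-commuting data. DecL has none, even when the average connectivity is an arbitrarily large fraction of the maximum.

## 5 CL versus MIM: An Illustrative Case Study

Masking deletes the diagonal of $\Sigma$, and this can change whether the types commute. For a finite set of second-moment matrices, write $c^*_{\rm CL}$ and $c^*_{\rm MIM}$ for the two thresholds.

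**Corollary 5.1.**

1. *Suppose the matrices $\Sigma$ are positive definite, co-ranked, not all scalar, and each has constant diagonal. Then $c^*_{\rm CL}=d+2$ and $c^*_{\rm MIM}=r_M+2$, where $r_M<d$ is the largest number of above-average eigenvalues of any $\Sigma$. If $\lambda_k(\Sigma)\le C\lambda_1(\Sigma)k^{-\beta}$ for all $k$ and $\Sigma$, with $\beta>1$, then $r_M\le(Cd)^{1/\beta}$.*
2. *There are data with $c^*_{\rm MIM}=3$ and $c^*_{\rm CL}=\infty$. There are also data with $c^*_{\rm CL}\le10$ and $c^*_{\rm MIM}=\infty$.*
3. *The non-IID distributions of Chen et al. (2026a), with at least three class pairs, have $c^*_{\rm CL}=\infty$.*

Part 1 covers translation-invariant signals whose power spectra decrease with frequency, with client-dependent contrast and decay. There MIM needs less width because it keeps fewer features. Part 2 shows that neither paradigm dominates in general.

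The extremal family in Theorem 4.2 is a variant of the model in part 3. It is obtained by removing the noise and the rare class and replacing the Bernoulli coefficients by random signs, which gives $\kappa=\tau^2$.

## 6 Conclusion

In linear D-SSL with a common signal subspace, width compensates for heterogeneity on all networks exactly when the clients' signal matrices commute. The negative results are worst-case statements about the objective (1). They use large designed networks, and we do not estimate how often a random initialization reaches a trap. Two questions remain open: the sharp constant in Theorem 4.2, and a full characterization without Assumption 3.3. The latter includes the MIM types of the model of Chen et al. (2026a).

## A Full Proofs

### A.1 Notation and Preliminary Lemmas

Matrix norms are Frobenius unless marked. Let $L$ be the weighted Laplacian and $\mathrm{St}(m,c)=\{U\in\mathbb R^{c\times m}:U^\top U=I\}$. At a point $\mathbf W$, put $G_i=W_i^\top W_i$ and
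$$
\mathcal B(\mathbf V,\mathbf V')=\sum_{\mathcal E}a_{ij}\langle V_i-V_j,V_i'-V_j'\rangle+\sum_i\operatorname{tr}\big(V_i(G_i-X_i)V_i'^\top\big).
$$
This form is defined for matrices with any common number of rows. We have $F(\mathbf W+t\mathbf V)=F(\mathbf W)+2t\mathcal B(\mathbf W,\mathbf V)+t^2Q(\mathbf V)+O(t^3)$, where
$$
Q(\mathbf V)=\mathcal B(\mathbf V,\mathbf V)+\tfrac12\sum_i\|W_i^\top V_i+V_i^\top W_i\|^2.
$$
So a second-order critical point has $Q\ge0$ and $\mathcal B(\mathbf W,\cdot)=0$, that is,
$$
\sum_ja_{ij}(W_i-W_j)+W_i(G_i-X_i)=0\quad\text{for all }i. \tag{3}
$$
Since $F$ is coercive, it has a global minimizer.

**Lemma A.1** (Null directions). *Let $\Pi$ be an orthogonal projector commuting with every type, and suppose every type is negative semidefinite on $\ker\Pi$. Then $F(\mathbf W)>F(\mathbf W\Pi)$ unless $\mathbf W=\mathbf W\Pi$, and every critical point satisfies $\mathbf W=\mathbf W\Pi$.*

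*Proof.* Let $\Pi'=I-\Pi$. Expanding in blocks gives $F(\mathbf W)-F(\mathbf W\Pi)\ge\frac12\sum_i\|\Pi'G_i\Pi'\|^2$. At a critical point, $0=\mathcal B(\mathbf W,\mathbf W\Pi')\ge\sum_i\|G_i\Pi'\|^2$. ∎

Hence the problem restricted to the range of $\Pi$ has the same minimum up to a fixed constant. It contains all critical points of $F$, and its traps are traps of $F$. We use this restriction throughout, so the encoders have $r$ columns.

The next lemma is the standard comparison principle for the logistic equation (compare Brezis & Oswald, 1986). Products of vectors are entrywise.

**Lemma A.2** (Comparison). *For $x\in\mathbb R^N$ there is a vector $\phi=\phi[x]\ge0$, either zero or strictly positive, such that $L\phi+\phi^3=x\phi$ and every $s\ge0$ with $Ls+s^3\le xs$ satisfies $s\le\phi$.*

*Proof.* Minimize $\frac12\sum_i(\phi_i^2-x_i)^2+\phi^\top L\phi$. Taking absolute values, we may assume $\phi\ge0$. Stationarity gives the equation. If $\phi_i=0$, the equation forces all neighbors to vanish, so $\phi=0$.

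If $\phi=0$, minimality gives $L-\operatorname{diag}x\succeq0$. Pairing the inequality for $s$ with $s$ then gives $\sum_is_i^4\le0$.

If $\phi>0$, let $t=\max_is_i/\phi_i$ be attained at $i$. Then $(Ls)_i\ge t(L\phi)_i$, so $t^3\phi_i^3\le t\phi_i^3$ and $t\le1$. ∎

**Lemma A.3** (Penalization). *Let $f,g$ be continuous on a closed subset $\mathcal S$ of Euclidean space, with $g\ge0$ and $Z=\{g=0\}\ne\emptyset$.*

1. *If $K$ is a trap of $f|_Z$ and $\rho>0$, then for all large $t$ the function $f+tg$ has a trap within distance $\rho$ of $K$.*
2. *If $f+g$ has compact sublevel sets, then $\min_{\mathcal S}(f+tg)\to\min_Zf$ as $t\to\infty$.*

*Proof.* For compact $C\subset\mathcal S$, we have $\min_C(f+tg)\to\min_{C\cap Z}f$, with $\min\emptyset=\infty$.

For part 1, shrink $\rho$ and apply this to $\{\operatorname{dist}(\cdot,K)\le\rho\}$ and to $\{\operatorname{dist}(\cdot,K)=\rho\}$. For large $t$, the minimizers over the first set avoid the second. Their value exceeds $\inf_Zf\ge\inf_{\mathcal S}(f+tg)$, so they form a trap.

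For part 2, take $C=\{f+g\le\min_Zf\}$, which contains all minimizers for $t\ge1$. ∎

We use two instances repeatedly, for positive definite types and $c\ge r$.

**Weak coupling.** Divide all edge weights by $t$ and apply Lemma A.3 to $tF$. It then suffices to find traps for the *constrained problem*
$$
\min\sum_{\mathcal E}a_{ij}\|W_i-W_j\|^2\quad\text{subject to}\quad W_i^\top W_i=X_i. \tag{4}
$$

**Heavy edges.** For $A,A'\succ0$, let $T=T_{A,A'}$ be the unique positive definite solution of $TAT=A'$. If $W^\top W=A$ and $W'^\top W'=A'$, expansion gives
$$
\|W-W'\|^2=\|(W'-WT)T^{-1/2}\|^2+\text{const},
$$
with a constant depending only on $A,A'$. By Lemma A.3, very heavy edges in (4) can therefore impose the relations $W'=WT_{A,A'}$, provided these are jointly feasible.

### A.2 Proof of the Upper Bounds in Theorems 4.1 and 4.2

Write $X_i=\operatorname{diag}(x_{i1},\dots,x_{ir})$. In the co-ranked case, use the common order and set $\kappa=1$ in this proof. In the other case, order the coordinates so that $b_k=\min_ix_{ik}$ is nonincreasing. Then $x_{il}\le\kappa b_k$ for all $l\ge k$.

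Let $c\ge\kappa r+2$ and let $\mathbf W$ be second-order critical. We show by induction on $r$ that
$$
W_i=U\operatorname{diag}\big(\phi[x_{\cdot1}]_i,\dots,\phi[x_{\cdot r}]_i\big)\quad\text{for a single }U\in\mathrm{St}(r,c). \tag{5}
$$
All points (5) have the same value, and a global minimizer is among them. So this proves that $c$ is safe.

**Size bounds.** Put $\phi=\phi[x_{\cdot1}]$, $w_i=W_ie_1$, $s_i=\|w_i\|$ and $\sigma_i=\|W_i\|_{\rm op}$.

When $w_i\neq0$, multiply (3) by $w_i^\top/s_i$ on the left and $e_1$ on the right. Since $\|G_ie_1\|\ge s_i^2$, this gives $(Ls)_i+s_i^3\le x_{i1}s_i$. The inequality is trivial when $w_i=0$. Hence $s\le\phi$.

Multiplying (3) instead by a top pair of singular vectors of $W_i$ gives
$$(L\sigma)_i+\sigma_i^3\le\lambda_{\max}(X_i)\sigma_i.$$
In the co-ranked case, Lemma A.2 gives $\sigma\le\phi$. In the other case, evaluating at a maximum of $\sigma$ gives $\sigma_i^2\le\kappa b_1$ for all $i$, while Lemma A.2 applied to the constant $\sqrt{b_1}$ gives $\phi_i^2\ge b_1$. In both cases,
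$$
\|w_i\|\le\phi_i,\qquad\|W_i\|_{\rm op}^2\le\kappa\phi_i^2. \tag{6}
$$
If $\phi=0$, we are in the co-ranked case. Then $\mathbf W=0$, all $\phi[x_{\cdot k}]$ vanish by comparison, and (5) holds. From now on assume $\phi>0$.

**The test direction.** Define
$$
u_i=w_i/\phi_i,\qquad z_i=\phi_ie_1^\top,\qquad\epsilon_i=(G_i-\phi_i^2I)e_1/\phi_i,
$$
so that $u_i^\top W_i=z_i+\epsilon_i^\top$. Put
$$
D=\sum_{\mathcal E}a_{ij}\phi_i\phi_j\|u_i-u_j\|^2,\qquad R=\sum_i\phi_i^2\|\epsilon_i\|^2.
$$
For $g\sim\mathcal N(0,I_c)$, we test with $V_i=gz_i-u_ig^\top W_i$. We will use the identity
$$
\|\alpha y-\alpha'y'\|^2=\langle y-y',\alpha^2y-\alpha'^2y'\rangle+(\alpha-\alpha')^2\langle y,y'\rangle, \tag{7}
$$
valid for scalars $\alpha,\alpha'$ and vectors $y,y'$.

The equation for $\phi$ gives $\mathcal B(\mathbf z,\mathbf y)=\sum_i\phi_i^2y_i\epsilon_i$ for any row vectors $y_i$. In particular, $\mathcal B(\mathbf z,\boldsymbol\epsilon^\top)=R$. Next, criticality gives
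$$
0=\mathcal B(\mathbf W,\mathbf We_1e_1^\top)=\sum_{\mathcal E}a_{ij}\|w_i-w_j\|^2+\sum_i(\phi_i^2-x_{i1})\|w_i\|^2+\mathcal B(\mathbf z,\mathbf z)+R.
$$
By (7) and the equation for $\phi$, the first two sums add up to $D$. Hence $\mathcal B(\mathbf z,\mathbf z)=-D-R$.

Put $y_i=g^\top W_i$, so that $\mathcal B(\mathbf y,\cdot)=0$. Applying (7) to each coordinate of $u_i$ gives
$$\mathcal B\big((u_iy_i)_i,(u_iy_i)_i\big)=\sum_{\mathcal E}a_{ij}\|u_i-u_j\|^2\langle y_i,y_j\rangle.$$
Therefore
$$
\begin{aligned}
\mathbb E\,\mathcal B(\mathbf V,\mathbf V)&=c\,\mathcal B(\mathbf z,\mathbf z)-2\mathcal B(\mathbf z,\mathbf z+\boldsymbol\epsilon^\top)+\sum_{\mathcal E}a_{ij}\|u_i-u_j\|^2\langle W_i,W_j\rangle\\
&=-(c-2)D-cR+\sum_{\mathcal E}a_{ij}\|u_i-u_j\|^2\langle W_i,W_j\rangle.
\end{aligned}
$$
Also $W_i^\top V_i+V_i^\top W_i=-(\epsilon_iy_i+y_i^\top\epsilon_i^\top)$. Half its expected squared norm is $\|\epsilon_i\|^2\|W_i\|^2+\|W_i\epsilon_i\|^2$. Altogether,
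$$
\begin{aligned}
0\le\mathbb EQ(\mathbf V)={}&\sum_{\mathcal E}a_{ij}\|u_i-u_j\|^2\big(\langle W_i,W_j\rangle-(c-2)\phi_i\phi_j\big)\\
&+\sum_i\Big(\|\epsilon_i\|^2\big(\|W_i\|^2-c\phi_i^2\big)+\|W_i\epsilon_i\|^2\Big).
\end{aligned} \tag{8}
$$

**Induction.** By (6), we have $\|u_i\|\le1$ and
$$\langle W_i,W_j\rangle\le\phi_i\phi_j\big(\langle u_i,u_j\rangle+\kappa(r-1)\big),$$
including when $i=j$. So each edge term in (8) is negative unless $u_i=u_j$. Each vertex term is at most $(1+\kappa r-c)\phi_i^2\|\epsilon_i\|^2$, which is negative unless $\epsilon_i=0$.

Thus all $u_i$ equal one vector $u$, and $G_ie_1=\phi_i^2e_1$. This means that $\|u\|=1$ and the other columns of every $W_i$ lie in $u^\perp$. Fix the first columns and vary the others within $u^\perp$. Up to a constant, $F$ becomes the objective for the remaining $r-1$ coordinates at width $c-1\ge\kappa(r-1)+2$. The restricted point is second-order critical, so induction gives (5). ∎

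### A.3 Proof of the Lower Bounds in Theorems 4.1 and 4.2

**Width $r+1$ is unsafe.** This is the argument of Markdahl (2021). Give every client of a long cycle the same type with $r$ positive eigenvalues. In (4), each encoder ranges over a manifold diffeomorphic to $\mathrm{St}(r,r+1)\cong SO(r+1)$, which is not simply connected.

There is $\delta>0$, independent of $N$, such that configurations of energy at most $\delta$ define loops by interpolation and nearest-point projection. Their free homotopy class is locally constant. Sampling a smooth non-contractible loop gives energy $O(1/N)<\delta$. The minimizers among non-contractible configurations of energy at most $\delta$ have energy in $(0,\delta)$, so they form a trap. This completes Theorem 4.1 and Theorem 4.2(1).

**The network for Theorem 4.2(2).** Let $r<c<\frac12(\kappa+1)(r-1)$ and $n=c-r+1$. Let $\Omega$ be the set of frames $\omega=(\omega_1,\dots,\omega_r)\in\mathrm{St}(r,c)$ whose columns are signed standard basis vectors. A *$k$-fiber* consists of the $2n$ frames that share all columns except the $k$th.

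Take a client $(\omega,k)$ of type $X^{(k)}=\kappa I-(\kappa-1)e_ke_k^\top$ for each $\omega\in\Omega$ and $k\in[r]$. Join clients with the same $\omega$ by heavy edges. Since the types commute, these impose
$$W_{\omega,k}=U(\omega)(X^{(k)})^{1/2},\qquad U(\omega)\in\mathrm{St}(r,c).$$
Join $(\omega,k)$ and $(\omega',k)$ by a unit edge when they lie in the same $k$-fiber. Since $c>r$, single-column changes connect $\Omega$. They also connect each subset on which one column is fixed.

Use the norm of $L^2(\Omega)$ with the uniform probability measure, and let $E_k$ average over $k$-fibers. Sums over $k\ne l$ run over ordered pairs unless $l$ is fixed. In terms of the columns $u_l$ of $U$, the remaining energy is proportional to
$$
f(U)=\kappa\sum_{k\ne l}\|u_l-E_ku_l\|^2+\sum_l\big(1-\|E_lu_l\|^2\big).
$$
Constant maps have $f=0$. Since $E_k\omega_l=\omega_l$ for $k\ne l$ and $E_l\omega_l=0$, every feasible $U=\omega+\xi$ has $f(U)=r+q(\xi)$, where
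$$
q(\xi)=\kappa\Delta-\sum_l\|E_l\xi_l\|^2,\qquad\Delta=\sum_{k\ne l}\|\delta_{lk}\|^2,\qquad\delta_{lk}=\xi_l-E_k\xi_l.
$$
Thus $U(\omega)=\omega$ is critical. Its Hessian is $2q$ on the tangent space
$$
\langle\xi_l,\omega_k\rangle+\langle\xi_k,\omega_l\rangle=0\quad\text{pointwise, for all }k,l. \tag{9}
$$

**The Hessian is nonnegative.** Let $S_l^\pm$ be the even and odd projections under $\omega_l\mapsto-\omega_l$. They commute with one another and with every $E_k$, and $S_l^+E_l=E_l$. Put $\zeta_l=S_l^+\xi_l$, so that $\|E_l\xi_l\|\le\|\zeta_l\|$. Taking parities in (9) gives $\langle\zeta_l,\omega_l\rangle=0$ and
$$
\langle\zeta_l,\omega_k\rangle=-\langle S_l^-\delta_{kl},\omega_l\rangle\qquad(k\ne l). \tag{10}
$$
Let $P_k$ project onto the complement of the columns other than $\omega_k$. Decomposing $\zeta_l$ along the columns of $\omega$ and their complement gives, for fixed $l$,
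$$
(r-1)\|\zeta_l\|^2=\sum_{k\ne l}\|P_k\zeta_l\|^2+(r-2)\sum_{k\ne l}\|\langle\zeta_l,\omega_k\rangle\|^2. \tag{11}
$$
On a $k$-fiber, $P_k$ is constant and $\omega_k$ is uniform on the signed basis of its $n$-dimensional range. Hence
$$
\|P_k\zeta_l\|^2\le n\|\langle E_k\zeta_l,\omega_k\rangle\|^2+\|\delta_{lk}\|^2.
$$
Apply $S_k^-$ to (10) and use $S_k^+\zeta_l=E_k\zeta_l+S_k^+S_l^+\delta_{lk}$. This gives
$$
\|\langle E_k\zeta_l,\omega_k\rangle\|^2\le2\|S_k^+S_l^+\delta_{lk}\|^2+2\|S_k^-S_l^-\delta_{kl}\|^2.
$$
The two parity projections are mutually orthogonal, so the sum over ordered pairs is at most $2\Delta$. Summing (11) over $l$ and using (10) for its last term, we get
$$(r-1)\sum_l\|\zeta_l\|^2\le(2n+r-1)\Delta.$$
Consequently,
$$
q(\xi)\ge\Big(\kappa-1-\frac{2n}{r-1}\Big)\Delta.
$$
The coefficient is positive exactly when $c<\frac12(\kappa+1)(r-1)$.

**Its kernel consists of rotations.** If $q(\xi)=0$, then $\Delta=0$ and every $\zeta_l=0$. So $\xi_l$ is an odd function of $\omega_l$ alone, and $\xi_l=A_l\omega_l$ for a matrix $A_l$. By (9), each $A_l$ has zero diagonal and $A_l=-A_k^\top$ for $k\ne l$. Since $r\ge3$, all $A_l$ equal one skew-symmetric matrix.

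The Hessian is therefore positive definite transverse to the $O(c)$-orbit of $U(\omega)=\omega$, and this orbit is a trap. On it, $\sum_\omega U(\omega)=0$. Applying Lemma A.3 twice gives traps of $F$ arbitrarily close to it, with the stated properties.

Finally, the points (5) exist at every width $c\ge r$, so the minimum of $F$ is the same at all these widths. Padding with zero rows shows that every global minimizer has the form (5). Since $x_{ik}\ge1$, comparison gives $\phi[x_{\cdot k}]\ge1$, so all singular values of $\bar W$ are at least $1$.

The bound on $c^*$ follows by taking the largest integer $c<\frac12(\kappa+1)(r-1)$. If that integer is at most $r$, the bound follows from $c^*\ge r+2$. ∎

### A.4 Proof of Theorem 4.3

By Lemma A.1, we may assume $X,X'\succ0$ are $r\times r$. We want two properties:

- **(P1)** there is a trap at a given width $c>r$;
- **(P2)** the minimum at width $d$ exceeds the minimum at width $c_1=r(d^2+1)$.

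Steps 1–3 reduce each property to a simpler problem. Every reduction uses Lemma A.3 and discards only constants independent of the width. The penalty parameters are chosen one at a time, from the last reduction to the first.

**Step 1: a third type.** We may also use the type $\bar X=\frac12(X+X')$. Replace each client by two clients of types $(X,X)$, $(X',X')$ or $(X,X')$, as appropriate, joined by an edge of weight $t$. Attach the old edges to the first copies and double their weights. Where the copies agree, the new objective is $2F$ plus a constant, so Lemma A.3 applies. We then pass to the constrained problem (4).

**Step 2: a nontrivial holonomy.** Put $H=T_{X,X'}T_{X',\bar X}T_{\bar X,X}$. Then $H^\top XH=X$, so $h=X^{1/2}HX^{-1/2}$ is orthogonal.

We claim that $h\ne I$. Write $T=T_{X,X'}$ and $S=T_{X,\bar X}=T_{\bar X,X}^{-1}$. If $H=I$, then $T^{-1}S=T_{X',\bar X}$ is symmetric, so $S$ and $T$ commute. In a common eigenbasis, with eigenvalues $s_k,t_k$, the equation $2SXS=X+TXT$ reads
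$$
2s_ks_lX_{kl}=(1+t_kt_l)X_{kl}.
$$
The diagonal gives $2s_k^2=1+t_k^2$. If $X_{kl}\ne0$, it follows that $(1+t_k^2)(1+t_l^2)=(1+t_kt_l)^2$, and hence $t_k=t_l$. So $T$ commutes with $X$, and then so does $X'=TXT$. This is a contradiction.

Now take main clients of type $X$, with encoders $U_iX^{1/2}$ and $U_i\in\mathrm{St}(r,c)$. Attach to each a path of heavy edges with successive types $X',\bar X,X,X',\bar X,X,\dots$. These paths impose no constraint on the $U_i$, and they provide clients holding $U_ih^pX^{1/2}$ for any finite set of $p\ge0$.

An edge between two such clients on different paths costs $-2\operatorname{tr}(U_ih^pX(h^{p'})^\top U_j^\top)$ plus a constant. By combining edges, we can realize any positive multiple of
$$
-\operatorname{tr}(U_iCXC'^\top U_j^\top),\qquad C,C'\in\mathcal C:=\operatorname{conv}\{h^p:p\ge0\}. \tag{12}
$$

**Step 3: couplings of either sign.** Let $\Pi_0$ project onto $\ker(h-I)$, and let $\Pi_1=I-\Pi_0$ have rank $m\ge1$. We claim that
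$$C_\pm=\Pi_0\pm s\Pi_1\in\mathcal C\quad\text{for some }s>0.$$
It suffices to show that $0$ is interior to $\operatorname{conv}\{h^p\Pi_1\}$ within the linear span of this set. Otherwise, some nonzero functional $\ell$ on that span has $\ell(h^p\Pi_1)\ge0$ for all $p$. The closure of $\{h^p:p\ge0\}$ is a compact group, on which $k\mapsto\ell(k\Pi_1)$ is continuous and nonnegative. Its Haar mean is zero, because $h$ fixes no nonzero vector in the range of $\Pi_1$. So it vanishes identically, which is a contradiction.

We now have
$$
\tfrac12(C_+XC_\pm+C_-XC_\mp)=\Pi_0X\Pi_0\pm s^2\Pi_1X\Pi_1.
$$
In a basis adapted to $\Pi_0,\Pi_1$, write $U_i=[U_i^0,V_i]$. Let $M_0,M_1\succ0$ be the diagonal blocks of $X$, and put $\langle V,V'\rangle_\nu=\operatorname{tr}(VM_\nu V'^\top)$ for $\nu=0,1$. Given any real numbers $b_{ij}$, the terms (12) realize
$$
t\sum_{i<j}\|U_i^0-U_j^0\|_0^2+\sum_{i<j}b_{ij}\langle V_i,V_j\rangle_1
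$$
up to a constant, for all $t>\max|b_{ij}|/(2s^2)$. The resulting network is connected.

By Lemma A.3, we may impose that all $U_i^0$ agree. After a rotation, we are left with the *signed problem*
$$
\min\sum_{i<j}b_{ij}\langle V_i,V_j\rangle_1,\qquad V_i\in\mathcal M:=\mathrm{St}(m,c'),\qquad c'=c-r+m. \tag{13}
$$
A trap of (13) lifts to a trap with $U^0$ free by taking its $O(c)$-orbit. Indeed, the objective is invariant, and nearby frames $U^0$ differ by a rotation near the identity.

Since $\|V_i\|_1$ is constant on $\mathcal M$, any sum of terms $\|\sum_i\alpha_iV_i\|_1^2$ with real coefficients has the form (13), up to a constant.

**Step 4: a trap in the signed problem.** Let $c>r$, so that $c'>m$. Then $\mathcal M$ is a connected closed manifold of positive dimension.

Every $c'\times m$ matrix whose columns have norm at most $2$ is a sum of $2m$ elements of $\mathcal M$. To see this, it suffices to write a matrix with one possibly nonzero column $x$ as a sum of two frames. In that column, use $x/2\pm y$, where $y\perp x$ and $\|y\|^2=1-\|x\|^2/4$. In the other columns, use opposite orthonormal vectors perpendicular to $x$ and $y$.

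Let $\pi$ be the nearest-point retraction onto $\mathcal M$ from its $\rho$-neighborhood, for a small $\rho>0$. Choose $\delta$ with $2m^{3/2}\delta<\rho$. Cover $\mathcal M$ by finitely many open $\delta$-balls with centers $Y_a\in\mathcal M$, and take a subordinate partition of unity $\chi_a$. Write $a\sim b$ if $\|Y_a-Y_b\|\le2\delta$.

Introduce a variable $V_a$ for each center and $2m$ variables $V_{ab}^{(l)}$ for each related pair $a<b$. Set
$$
g=\sum_{a<b,\ a\sim b}\Big\|V_a-V_b-\delta\sum_{l=1}^{2m}V_{ab}^{(l)}\Big\|_1^2,\qquad f=\sum_{a<b}\|V_a-V_b\|_1^2.
$$
By the decomposition above, the compact set $Z=\{g=0\}$ contains a point with $V_a=Y_a$ for all $a$. It also contains points with all $V_a$ equal.

On $Z$, related pairs satisfy $\|V_a-V_b\|<\rho$. Indices with $\chi_a(Y)>0$ are pairwise related. So each point of $Z$ defines a continuous map
$$
\Phi:\mathcal M\to\mathcal M,\qquad\Phi(Y)=\pi\Big(\sum_a\chi_a(Y)V_a\Big).
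$$
This map depends continuously on the point, so its degree modulo $2$ is locally constant on $Z$.

When $V_a=Y_a$, linear interpolation followed by $\pi$ gives a homotopy to the identity, so the degree is $1$. When $f=0$, the map is constant and the degree is $0$. The degree-one part of $Z$ is therefore nonempty, compact and relatively open, and $f$ is positive on it. The minimizers of $f$ on this part form a trap of $f|_Z$. By Lemma A.3, the signed problem $f+tg$ has a trap for large $t$. This proves (P1), and hence part 1.

**Step 5: shared initialization.** Take $n=d^2+1$ and consider the signed problem
$$
\sum_{1\le a<b\le n}\|V_a+V_b-\sqrt2\,V_{ab}\|_1^2.
$$
At width $c_1=rn$ we have $c'\ge mn$. Frames $V_a$ with mutually orthogonal ranges then give the value zero.

Conversely, the value zero forces $\langle V_a,V_b\rangle_1=0$ for all $a\ne b$. At width $d$, these would be $d^2+1$ nonzero orthogonal elements of a space of dimension $c'm\le d^2$. So the minimum at width $d$ is positive, which proves (P2).

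We obtain one network whose minimum at width $d$ exceeds its minimum at width $c_1$ by some $\gamma>0$. The minimum is nonincreasing in the width. Since $\nabla\mathcal L_i(W)=2W(W^\top W-X_i)$, a run of (2) from a shared $W^{\rm init}$ keeps all columns of all encoders in the column space of $W^{\rm init}$. This space has dimension at most $d$, so $F$ never falls below its width-$d$ minimum. ∎

Corollary 4.4 follows from Theorems 4.2(1) and 4.3(1).

### A.5 Proof of Theorem 4.5

**Part 1.** Let all weights equal $a$, and let $\mathbf W$ be second-order critical. Equation (3) reads
$$W_iB_i=a\sum_jW_j,\qquad B_i=aNI+G_i-X_i.$$
Since $c>r$, there is a unit vector $g$ with $g^\top W_i=0$. Testing $Q$ with $V_i=gv^\top$ at client $i$ alone gives $B_i\succeq aI$.

So all encoders have their columns in the range of $\sum_jW_j$, which has dimension at most $r$. Choose a unit vector $g$ perpendicular to this range. Testing with $V_i=gv_i^\top$ at all clients shows that $\mathcal B$ is positive semidefinite. Since $\mathcal B(\mathbf W,\mathbf W)=0$, every $\mathbf W'$ satisfies
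$$
F(\mathbf W')-F(\mathbf W)=\mathcal B(\mathbf W',\mathbf W')+\tfrac12\sum_i\|W_i'^\top W_i'-G_i\|^2\ge0.
$$

**Part 2.** Let $F$ have $N_0$ clients and a trap $K$ of value $v$. Choose a compact neighborhood $\mathcal N$ of $K$ and $\gamma>0$ such that $F\ge v$ on $\mathcal N$, $F\ge v+\gamma$ on $\partial\mathcal N$, and $\min F\le v-\gamma$.

Replace client $i$ by a clique of $n$ clients of its type. For each old edge, place $\lceil na_{ij}\rceil$ edges between the two cliques, taken from $\lceil a_{ij}\rceil$ disjoint perfect matchings. Finally, attach a clique of $M$ clients of one type by a single edge. All weights are $1$. Let $F_n$ be the new objective, with the losses in the last clique shifted to have minimum zero.

Let $\mathbf Y$ collect the means of the first $N_0$ cliques. Let $s$ be the sum of their clients' distances from these means. Their internal edges contribute at least $s^2/N_0$.

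For $\mathbf Y\in\mathcal N$, each local loss and each edge between these cliques is at least its value at the means, minus a constant times the deviations involved. This follows from local Lipschitz continuity for small deviations, and from nonnegativity for large ones. Each client occurs in boundedly many such terms. The last clique and its edge contribute nonnegatively. Hence
$$
F_n\ge nF(\mathbf Y)-C-Cs+s^2/N_0\ge nF(\mathbf Y)-C',
$$
with constants independent of $n$ and $M$.

Conversely, let $\mathbf Y$ lie in $K$ or be a fixed global minimizer. Make each clique constant, and put the last one at a fixed minimizer of its local loss. This gives $F_n\le nF(\mathbf Y)+C''$, with $C''$ again independent of $n$ and $M$.

For $n\gamma>C'+C''$, the minimizers of $F_n$ over $\{\mathbf Y\in\mathcal N\}$ therefore avoid the boundary and are not global. By coercivity they form a nonempty compact set, which is a trap. Letting $M\to\infty$ gives $|\bar A|/N\to1$. ∎

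### A.6 Proof of Corollary 5.1

**Part 1.** A constant diagonal equals $\bar\lambda I$, where $\bar\lambda=\operatorname{tr}\Sigma/d$. The MIM types are therefore $p(1-p)(\Sigma-\bar\lambda I)$. They are co-ranked, so Theorem 4.1 gives both thresholds. Since $\bar\lambda\ge\lambda_1/d$, an index with $\lambda_k>\bar\lambda$ satisfies $k^\beta<Cd$.

**Part 2.** The matrices
$$
J_1=\begin{pmatrix}3&1\\1&2\end{pmatrix},\qquad J_2=\begin{pmatrix}2&1\\1&3\end{pmatrix}
$$
do not commute. Taken as second moments, they have the same MIM type, which has one positive eigenvalue. So $c^*_{\rm CL}=\infty$ and $c^*_{\rm MIM}=3$.

For the reverse separation, take
$$
\Sigma_\nu=\frac12\begin{pmatrix}A+C_\nu&A-C_\nu\\A-C_\nu&A+C_\nu\end{pmatrix},\qquad A=\begin{pmatrix}8&1\\1&8\end{pmatrix},\qquad C_1=\operatorname{diag}(2,4),\quad C_2=\operatorname{diag}(4,2).
$$
On the splitting into vectors $(y,y)$ and $(y,-y)$, we have $\Sigma_\nu=A\oplus C_\nu$. These matrices commute, with $r=4$ and $\kappa=2$, so $c^*_{\rm CL}\le10$. After deleting the original diagonals, they become
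$$J_1\oplus\operatorname{diag}(-3,-2)\qquad\text{and}\qquad J_2\oplus\operatorname{diag}(-2,-3).$$
Theorem 4.3 gives $c^*_{\rm MIM}=\infty$.

**Part 3.** Let there be $n\ge3$ class pairs. With some probability $\theta>0$, distribution $i$ generates
$$x=\pm e_i-\tau\sum_{k\in[n]\setminus\{i\}}q_ke_k+\mu\xi,$$
where the sign is uniform, the $q_k\in\{0,1\}$ are independent and fair, and $\xi$ is standard Gaussian. Otherwise it generates a basis vector plus $\mu\xi$.

Thus $\Sigma_i\succeq\mu^2I\succ0$. Its off-diagonal entries equal $\beta=\theta\tau^2/4$ when both indices lie in $[n]\setminus\{i\}$, and vanish otherwise. It follows that $(\Sigma_1\Sigma_2)_{12}=0$ while $(\Sigma_1\Sigma_2)_{21}=(n-2)\beta^2>0$. The types do not commute, and Theorem 4.3 applies. ∎
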